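# An Analysis of the Sampling Error and Minimax Optimality of $L_1$-Regularized Approximate Linear Programming

Claude

*Autonomous unpublished manuscript*

## Abstract

$L_1$-Regularized Approximate Linear Programming (RALP) estimates an optimal value function from sampled Bellman constraints. Taylor, Geer and Piekut bound its error by an approximation term plus a sampling term, which is determined by the state-action pair farthest from the samples. We replace the sampling term by one that does not depend on the dimension of the state space, and show that the resulting bound is essentially the best any method can achieve. Suppose there are $d$ bounded features, the regularization parameter is $\psi$, and $n$ samples are drawn from a distribution that covers an optimal policy within a factor $C$. With $m=n/C$, the sampling error of RALP is at most
$$\frac{\psi}{1-\gamma}\cdot\frac{\sqrt{\min\{d,m\}}}{m}$$
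up to logarithmic factors. For $d\le m$, this improves the classical constraint sampling rate by a factor of about $\sqrt d$. We prove a lower bound for all estimators, even in deterministic MDPs, that matches up to logarithmic factors. When $d\ge m^3$, the two bounds match up to a universal constant.

## 1. Introduction

Feature selection allows a value function to be approximated from a large dictionary without tuning the dictionary by hand. RALP (Petrik et al., 2010) performs this selection within a single linear program, and it targets the optimal value function regardless of which policy generated the data. Taylor, Geer and Piekut (2014) bounded its error in terms of the state-relevance weights and a Lyapunov function.

Their bound, however, charges for missing constraints through the largest gap between samples. In a Lipschitz problem with $p$ state variables, that gap generally shrinks no faster than $n^{-1/p}$. It need not shrink at all if some region is never sampled, even when a good policy never goes there. The bound therefore leaves open how many samples RALP needs, and whether another method could use fewer.

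In Section 4, we prove a bound that holds for every sampling distribution and depends only on how that distribution covers one optimal policy. The approximation error enters with coefficient one. The improvement in rate comes from measuring the size of constraint violations as well as their frequency: a fraction of about $d/m$ of the constraints may be violated, but the $L_1$ constraint keeps the typical violation near $\psi/\sqrt d$.

In Section 5, we show that no estimator does substantially better. The lower bounds hold jointly in the sample size, the number of features, the coverage, the horizon and the approximation error.

## 2. Notation and Problem Statement

We consider an MDP $(\mathcal S,\mathcal A,P,R,\gamma)$ with a measurable state space, finitely many actions, and a bounded measurable reward $R$ on $\mathcal X=\mathcal S\times\mathcal A$. We write $H=1/(1-\gamma)$, and $V^*$ for the optimal value function. For a measure $\nu$, we abbreviate $\int f\,d\nu$ as $\nu(f)$.

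The state-relevance weights $\rho$ form a distribution on $\mathcal S$, and error is measured by $\|f\|_{1,\rho}=\rho(|f|)$. Fix any optimal stationary policy. Its occupancy measure from $s_0\sim\rho$ is
$$\nu^*=(1-\gamma)\sum_{t\ge0}\gamma^t\Pr[(s_t,a_t)\in\cdot\,].$$

The features are the bias $\phi_0=1$ and bounded measurable functions $\phi_1,\dots,\phi_d$, all fixed before sampling. For $\psi>0$, let
$$\Phi w=\sum_{j=0}^d w_j\phi_j,\qquad \|w\|_{-1}=\sum_{j=1}^d|w_j|,\qquad \mathcal W=\{w:\|w\|_{-1}\le\psi\}.$$
Define
$$\xi_j(s,a)=\phi_j(s)-\gamma\int\phi_j(s')\,P(ds'|s,a),$$
so that $\xi_0=1-\gamma$. The Bellman constraint at $x\in\mathcal X$ is $\xi(x)^Tw\ge R(x)$, and its *violation* is $v_w(x)=(R(x)-\xi(x)^Tw)_+$.

The samples $x_1,\dots,x_n$ are drawn independently from a distribution $\mu$ on $\mathcal X$, and each reveals $R(x_i)$ and $\xi(x_i)$. In the noiseless MDPs studied by Taylor et al., an ordinary transition $(s,a,r,s')$ supplies this information. In noisy MDPs, it corresponds to the samples with expectation of Petrik et al. (2010).

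Logarithms are natural unless marked. The letter $c$ denotes positive universal constants, and $\lesssim$ and $\gtrsim$ hide such constants.

## 3. Previous Work

RALP returns a solution $\tilde w$ of
$$\min_{w\in\mathcal W}\ \rho(\Phi w)\quad\text{s.t.}\quad \xi(x_i)^Tw\ge R(x_i),\quad i=1,\dots,n.\tag{1}$$
A solution exists: a large bias is feasible, any one constraint bounds the bias from below, and the other weights lie in a compact set.

Petrik et al. (2010) bounded the sampling error of (1) by $2\epsilon_p/(1-\gamma)$, where $\epsilon_p$ bounds the violation at every unsampled pair. Taylor et al. (2014, Theorem 1) combined this term with the Lyapunov analysis of de Farias and Van Roy (2003). Their bound is
$$\frac{2\rho(L)}{1-\beta}\min_{w\in\mathcal W}\|V_2^*-\Phi w\|_{\infty,1/L}+\frac{2\epsilon_p}{1-\gamma}.\tag{2}$$
Here $L$ is a Lyapunov function with modulus $\beta$, $\|f\|_{\infty,1/L}=\sup|f|/L$, and $V_2^*$ belongs to an auxiliary MDP with perturbed rewards. Lakshminarayanan et al. (2018) and Shariff and Szepesvári (2020) give other deterministic guarantees, for selected states whose features generate all others by conic or convex combination. Such a set can be as large as the state space.

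The closest statistical result is that of de Farias and Van Roy (2004). They sample from a Lyapunov-weighted occupancy measure of an optimal policy, bound the probability of a violation, and charge each violation its worst possible size. In our normalization, this gives a sampling error of about $\psi Hd/m$. Counting violations cannot do better, because their probability can be of order $d/m$ (Campi and Garatti, 2008).

Rates of order $n^{-1/2}$ are known for programs with softened constraints (Desai et al., 2012; Bhat et al., 2012). Standard Rademacher bounds for the $L_1$ ball (Kakade et al., 2008) likewise lead to $\psi H\sqrt{\log(2d)/m}$. Our rate is polynomially smaller than both $d/m$ and $m^{-1/2}$ whenever $d=m^a$ with $0<a<1$. At $d=\sqrt m$, for example, it is about $m^{-3/4}$ where both of these are $m^{-1/2}$. For very large $d$ it agrees with the Rademacher rate, and our contribution there is the matching lower bound.

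Related lower bounds in offline reinforcement learning (Foster et al., 2022; Xi and Xie, 2026) exploit noisy transitions. Amortila et al. (2023) study unavoidable approximation factors in policy evaluation. Our lower bounds concern noiseless samples and known deterministic dynamics.

## 4. Sampling Error

Let $\bar w$ solve RALP with the constraints at all $x\in\mathcal X$, and let
$$\mathcal E_\psi=\|V^*-\Phi\bar w\|_{1,\rho}.$$
This is the error that remains when no constraint is missing. We first recall how to bound it.

**Definition 1.** A positive function $L=\Phi w_L$ is a *Lyapunov function* with modulus $\beta<1$ if $\gamma\int L(s')P(ds'|s,a)\le\beta L(s)$ for all $(s,a)$.

Taylor et al. allow this inequality to fail on an exceptional set. We take that set to be empty, and some restriction is necessary. Consider a state paying 1 that leads to an absorbing state paying 0, with only the bias feature. RALP with all constraints returns the constant $H$. Yet declaring both states exceptional would allow $L=1$ and $\beta=0$, making (2) equal to 1.

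**Lemma 1** (de Farias and Van Roy, 2003; Taylor et al., 2014). *Let $L=\Phi w_L$ be a Lyapunov function, let $w$ be a weight vector, and let $\epsilon=\|V^*-\Phi w\|_{\infty,1/L}$. If $w'=w+\epsilon\frac{1+\beta}{1-\beta}w_L$ lies in $\mathcal W$, then $\mathcal E_\psi\le2\rho(L)\epsilon/(1-\beta)$. In particular,*
$$\mathcal E_\psi\le2H\min_{w\in\mathcal W}\|V^*-\Phi w\|_\infty.$$

**Proof.** Since $V^*$ satisfies every Bellman constraint, $\xi^Tw-R\ge-(1+\beta)\epsilon L$. Also $\xi^Tw_L\ge(1-\beta)L$, so $w'$ satisfies every constraint. Any function satisfying every constraint dominates $V^*$. Hence $\mathcal E_\psi\le\rho(\Phi w'-V^*)\le2\epsilon\rho(L)/(1-\beta)$. For the last claim, take $L=\phi_0$ and $\beta=\gamma$. ∎

The next lemma relates error to violations. It follows arguments of de Farias and Van Roy (2004) and Desai et al. (2012). We retain a negative term, which will pay for the unregularized bias.

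**Lemma 2.** *For any sample set, $\Delta=\rho(\Phi\bar w-\Phi\tilde w)$ is nonnegative, $\Delta=H\nu^*(\xi^T(\bar w-\tilde w))$, and*
$$\|V^*-\Phi\tilde w\|_{1,\rho}\le\mathcal E_\psi-\Delta+2H\nu^*(v_{\tilde w}).$$

**Proof.** We have $\Delta\ge0$ because $\bar w$ is feasible for (1). Put $\sigma_w=\xi^Tw-R$. Telescoping along the optimal policy gives
$$(\Phi w-V^*)(s)=\sum_{t\ge0}\gamma^t\,\mathbb E[\sigma_w(s_t,a_t)\mid s_0=s].$$
Thus $\rho(\Phi w-V^*)=H\nu^*(\sigma_w)$, which gives the formula for $\Delta$, and $\|\Phi w-V^*\|_{1,\rho}\le H\nu^*(|\sigma_w|)$. Since $\sigma_{\bar w}\ge0$, we have $H\nu^*(\sigma_{\bar w})=\mathcal E_\psi$, and so $H\nu^*(\sigma_{\tilde w})=\mathcal E_\psi-\Delta$. Finally, $|\sigma_{\tilde w}|=\sigma_{\tilde w}+2v_{\tilde w}$. ∎

Samples can help by lying on optimal trajectories or by lying near them. The following definition measures nearness.

**Definition 2.** Let
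$$\operatorname{dist}(x,x')=|R(x)-R(x')|+\psi\max_{j\ge1}|\xi_j(x)-\xi_j(x')|.$$
Let $D(\nu^*,\nu)$ be the infimum of $\mathbb E\operatorname{dist}(x,x')$ over couplings of $x\sim\nu^*$ and $x'\sim\nu$.

For $w\in\mathcal W$, the violation $v_w$ is 1-Lipschitz in this distance. Therefore
$$\nu^*(v_w)\le\nu(v_w)+D(\nu^*,\nu).\tag{3}$$

**Assumption 1.** The measurable function $F>0$ satisfies $|\xi_j|\le F$ for all $j\ge1$. The distribution $\nu$ on $\mathcal X$ has $\bar F=\max\{\nu(F),\nu^*(F)\}<\infty$, and
$$\max\{1,F/\bar F\}\,d\nu\le C\,d\mu.$$

This excludes no sampling distribution, since $\nu=\mu$, a constant $F$, and $C=1$ always qualify. When the features are bounded by 1, the main choice is $F=2$ and $\nu=\nu^*$. The condition then reads $\nu^*\le C\mu$. RALP does not need to know $F$, $\nu$ or $C$.

We write $m=n/C$ and
$$\Lambda(d,m)=\begin{cases}\dfrac{\sqrt{d\log(em/d)}}{m},&d\le m,\\[2ex] \min\left\{1,\sqrt{\dfrac{\log(ed/m)}{m}}\right\},&d>m.\end{cases}$$

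**Lemma 3.** *Let $Q\le C\mu$ be a measure of total mass at most 1, and let $z:\mathcal X\to[-1,1]^d$ be measurable. Let $(h_b)_{b\in\mathbb R}$ be measurable real functions that are pointwise nonincreasing in $b$, and let $1\le y\le m$. With probability at least $1-2e^{-y}$, every $g=h_b+u^Tz$ with $\|u\|_1\le1$ and $\max_ig(x_i)\le0$ satisfies*
$$Q(\min\{2,g_+\})\lesssim\Lambda(d,m)+y/m.$$

**Proof Sketch.** Randomly rounding $u$ to a lattice shows that $Q(g>t)$ is at most $\min\{d,t^{-2}\}/m$, up to logarithms. We then integrate over $t$. The full proof is in Appendix A.

We can now state the upper bound.

**Theorem 1.** *Under Assumption 1, let $\delta\in(0,1)$ and $m\ge2\log(3/\delta)$. With probability at least $1-\delta$, every solution $\tilde w$ of (1) satisfies*
$$\|V^*-\Phi\tilde w\|_{1,\rho}\le\mathcal E_\psi+\frac{2D(\nu^*,\nu)}{1-\gamma}+\frac{c\,\psi\bar F}{1-\gamma}\left(\Lambda(d,m)+\frac{\log(3/\delta)}m\right).$$
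*Moreover, for any fixed sample set and any distribution $\nu$ supported on it, the inequality holds without the last term.*

**Proof.** Write $v=v_{\tilde w}$. If $\nu$ is supported on the samples, then $\nu(v)=0$, and the final statement follows from Lemma 2 and (3).

For the main statement, let $y=\log(3/\delta)$, $\tilde b=(1-\gamma)\tilde w_0$ and $\bar b=(1-\gamma)\bar w_0$. Apply Lemma 3 with
$$dQ=\frac F{\bar F}\,d\nu,\qquad h_b=\frac{R-b}{\psi F},\qquad z=-\frac{(\xi_1,\dots,\xi_d)}F.$$
For $b=\tilde b$ and $u=(\tilde w_1,\dots,\tilde w_d)/\psi$, we have $v=\psi Fg_+$. So with probability at least $1-2e^{-y}$,
$$\nu(\min\{v,2\psi F\})\lesssim\psi\bar F\,(\Lambda(d,m)+y/m).\tag{4}$$

It remains to control violations above $2\psi F$. The sets $E_b=\{R-\psi F>b\}$ are nested, and $E_{\tilde b}$ contains no sample because $\tilde w$ is feasible. The intersection of all $E_b$ with $\nu(E_b)>y/m$ is a countable decreasing intersection. It has $\nu$-mass at least $y/m$, and hence $\mu$-mass at least $y/n$. With probability at least $1-e^{-y}$ it contains a sample, and then $\nu(E_{\tilde b})\le y/m$.

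Feasibility of $\bar w$ gives $R-\psi F\le\bar b$ everywhere. Hence
$$(v-2\psi F)_+\le(R-\psi F-\tilde b)_+\le(\bar b-\tilde b)_+\mathbf 1_{E_{\tilde b}}.$$
The formula for $\Delta$ in Lemma 2 gives $\bar b-\tilde b\le\Delta/H+2\psi\bar F$. Therefore
$$2H\,\nu\big((v-2\psi F)_+\big)\le\frac{2y}m\,\Delta+\frac{4y}m\,H\psi\bar F.\tag{5}$$
Insert (3), (4) and (5) into Lemma 2. Since $2y/m\le1$, the term $-\Delta$ absorbs the first term of (5). The total failure probability is at most $3e^{-y}=\delta$. ∎

### 4.1 Discussion

Theorem 1 contains the earlier covering bound. The sufficient sampling assumption of Taylor et al., with their normalization of the features, places every pair within distance $\epsilon_p$ of a sample. Moving $\nu^*$ to the nearest samples gives $D\le\epsilon_p$. Lemma 1 then yields (2), with $V^*$ itself in place of $V_2^*$. In general, $D$ averages over optimal trajectories, so gaps elsewhere cost nothing.

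The Lyapunov function can also control the sampling term. Suppose $|\phi_j|\le L$ for all $j\ge1$. We may take $F(s,a)=2L(s)$, and Definition 1 gives $H\nu^*(L)\le\rho(L)/(1-\beta)$. If Assumption 1 holds with $\nu=\nu^*$, then in the setting of Lemma 1,
$$\|V^*-\Phi\tilde w\|_{1,\rho}\le\frac{2\rho(L)}{1-\beta}\left[\epsilon+c\,\psi\left(\Lambda(d,m)+\frac{\log(3/\delta)}m\right)\right]$$
with probability at least $1-\delta$.

Finally, the theorem quantifies the effect of the sampling distribution. A mismatch between $\mu$ and $\nu^*$ only reduces the sample size from $n$ to $n/C$. We always have $C\ge1$, and $d\mu=\frac12(1+F/\bar F)\,d\nu^*$ achieves $C=2$. The bound thus favors sampling where the optimal policy spends its time and where the features change quickly along its path.

## 5. Lower Bounds

Fix $d,\gamma,\psi,C$ and $\epsilon\ge0$. An *instance* consists of a finite deterministic MDP with two actions, $d$ features bounded by 1 in addition to the bias, and distributions $\rho$ and $\mu$. We require $\nu^*\le C\mu$ for some optimal policy, and
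$$\min_{w\in\mathcal W}\|V^*-\Phi w\|_\infty\le\epsilon.$$
An *estimator* knows everything except $R$ and $\mu$. It sees $n$ samples, may be randomized, and may return any function $\hat V$. Its error is $\|V^*-\hat V\|_{1,\rho}$.

Throughout this section, $\gamma\ge1/2$, $C\ge5$, $d\ge4$ and $m=n/C\ge6$.

We use two constructions. In each, all observed rewards are consistent with collecting a prize forever, but an unobserved penalty may make this unprofitable. The estimator must decide whether a missing transition was omitted by chance or is never sampled.

**Lemma 4.** *For every estimator there is an instance with $\epsilon=0$ on which, with probability at least $1/4$, its error is at least*
$$c\,\psi H\,\frac{\sqrt{\min\{d,m\}}}{m\log^3(2\min\{d,H\})}.$$

**Lemma 5.** *Let $k\ge1$ be an integer, let $\alpha>0$, and let $M=\lceil2ke^{46m/k}\rceil$. There is a family of finite deterministic two-action problems, differing only in $R$ and $\mu$, with $kM$ features bounded by 1 and with $\nu^*\le C\mu$, such that:*

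1. *In each member, $V^*$ is constant, or $V^*=\Phi w$ with $w_0=0$ and $\|w\|_{-1}=\alpha$.*
2. *For every estimator there is a member on which, with probability at least $1/4$, its error is at least $\gamma\alpha H/\sqrt{8k}$.*

These lemmas are proved in Appendices B and C.

**Theorem 2.** *Let $\mathcal M$ be the infimum of the errors that an estimator can guarantee with probability $4/5$ on every instance. Then*
$$\frac1{1-\gamma}\left(\epsilon+\frac{\psi\sqrt{\min\{d,m\}}}{m\log^3(2\min\{d,H\})}\right)\ \lesssim\ \mathcal M\ \lesssim\ \frac{\epsilon+\psi\Lambda(d,m)}{1-\gamma},$$
*and RALP attains the upper bound. If $d\ge m^3$, then RALP is optimal up to a universal constant, and*
$$\mathcal M\asymp\frac1{1-\gamma}\left(\epsilon+\psi\min\left\{1,\sqrt{\frac{C\log d}n}\right\}\right).$$

**Proof.** For the upper bound, use Lemma 1 and Theorem 1 with $F=2$, $\nu=\nu^*$ and $\delta=1/5$, noting that $\Lambda(d,m)\ge1/m$.

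For the lower bounds, it suffices to obtain each summand separately. Lemma 4 gives the general term in $\psi$. For the term in $\epsilon>0$, apply Lemma 5 with $k=1$ and $\alpha=\epsilon$, and replace its features by $d$ zero functions. Every $V^*$ in the family is within $\epsilon$ of a constant, so the members are instances. This gives $\mathcal M\gtrsim\epsilon H$.

Now suppose $d\ge m^3$, so that $\log(ed/m)\asymp\log d$. Apply Lemma 5 with $\alpha=\psi$ and $k=\lceil460m/\log d\rceil\le461d^{1/3}$. Then
$$kM\le3k^2d^{1/10}\le d$$
once $d$ exceeds a universal constant $d_0$. Padding with zero features gives
$$\mathcal M\gtrsim\psi H/\sqrt k\gtrsim\psi H\min\{1,\sqrt{\log d/m}\}.$$
For $d\le d_0$, the logarithms are bounded, and Lemma 4 gives the same conclusion. ∎

## 6. Conclusion

The sampling error of RALP is controlled by the coverage of one optimal policy, and it decays at a rate that is independent of the dimension of the state space. No estimator improves on the resulting bound by more than logarithmic factors. With a sufficiently overcomplete dictionary, none improves on it by more than a constant.

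Several questions remain. A logarithmic gap persists when $d<m^3$. Our lower bounds use action-dependent rewards and an unknown sampling distribution, and knowledge of that distribution might permit a better dependence on the horizon. We have also not treated constraints estimated from a single noisy transition.

## References

Amortila, P., Jiang, N., and Szepesvári, C. The optimal approximation factors in misspecified off-policy value function estimation. *ICML*, 2023.

Bhat, N., Farias, V., and Moallemi, C. Non-parametric approximate dynamic programming via the kernel method. *NeurIPS*, 2012.

Breiman, L. Prediction games and arcing algorithms. *Neural Computation*, 1999.

Campi, M. and Garatti, S. The exact feasibility of randomized solutions of uncertain convex programs. *SIAM Journal on Optimization*, 2008.

de Farias, D. P. and Van Roy, B. The linear programming approach to approximate dynamic programming. *Operations Research*, 2003.

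de Farias, D. P. and Van Roy, B. On constraint sampling in the linear programming approach to approximate dynamic programming. *Mathematics of Operations Research*, 2004.

Desai, V., Farias, V., and Moallemi, C. Approximate dynamic programming via a smoothed linear program. *Operations Research*, 2012.

Foster, D., Krishnamurthy, A., Simchi-Levi, D., and Xu, Y. Offline reinforcement learning: Fundamental barriers for value function approximation. *COLT*, 2022.

Ingster, Y. and Suslina, I. *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, 2003.

Kakade, S., Sridharan, K., and Tewari, A. On the complexity of linear prediction: Risk bounds, margin bounds, and regularization. *NeurIPS*, 2008.

Lakshminarayanan, C., Bhatnagar, S., and Szepesvári, C. A linearly relaxed approximate linear program for Markov decision processes. *IEEE Transactions on Automatic Control*, 2018.

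Larsen, K. G. and Schalburg, N. Tight margin-based generalization bounds for voting classifiers over finite hypothesis sets. arXiv:2511.20407, 2025.

Petrik, M., Taylor, G., Parr, R., and Zilberstein, S. Feature selection using regularization in approximate linear programs for Markov decision processes. *ICML*, 2010.

Schapire, R., Freund, Y., Bartlett, P., and Lee, W. S. Boosting the margin: A new explanation for the effectiveness of voting methods. *Annals of Statistics*, 1998.

Shariff, R. and Szepesvári, C. Efficient planning in large MDPs with weak linear function approximation. *NeurIPS*, 2020.

Taylor, G., Geer, C., and Piekut, D. An analysis of state-relevance weights and sampling distributions on $L_1$-regularized approximate linear programming approximation accuracy. *ICML*, 2014. arXiv:1404.4258.

Wu, Y. and Yang, P. Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Annals of Statistics*, 2019.

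Xi, S. and Xie, T. Closing the horizon gaps in sample-efficient offline reinforcement learning with function approximation. arXiv:2612.22753, 2026.

## A. Proof of Lemma 3

We first bound the mass of violations above one threshold, and then sum over thresholds. The first step adapts Maurey's random approximation as it is used in margin bounds (Schapire et al., 1998; Breiman, 1999; see Larsen and Schalburg, 2025, for a sharp version). We give a full argument because we need an unbounded offset $h_b$ and arbitrarily small thresholds.

Let $\omega=C^{-1}dQ/d\mu\in[0,1]$ and $N(E)=\sum_i\omega(x_i)\mathbf 1_E(x_i)$. This is a sum of independent $[0,1]$ variables with mean $mQ(E)$. Chernoff's bounds give
$$\Pr[N(\mathcal X)>3m]\le e^{-m},\qquad \Pr[N(E)\le m\alpha/2]\le e^{-m\alpha/8}\ \text{ whenever } Q(E)\ge\alpha.\tag{6}$$
Call $g=h_b+u^Tz$ *consistent* if $\|u\|_1\le1$ and $g(x_i)\le0$ for every $i$.

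**One threshold.** Fix an integer $k\ge1$ and numbers $\theta\in(0,1]$ and $t,y'>0$. Put $q=\min\{k,d\}$, and suppose that
$$k^2t^2\ge2q\log(e/\theta).\tag{7}$$
Let $\mathcal N=\{u'\in k^{-1}\mathbb Z^d:\|u'\|_1\le2\}$. Splitting coordinates into positive and negative parts gives $|\mathcal N|\le\binom{2k+2d}{2d}$, so
$$\log|\mathcal N|\le\min\{2k\log(e+ed/k),\ 2d\log(e+ek/d)\}.\tag{8}$$
We claim that, outside an event of probability $e^{-y'}$, if $N(\mathcal X)\le3m$ then every consistent $g$ satisfies
$$Q(g>2t)\le12\theta+8(\log|\mathcal N|+y')/m.\tag{9}$$

Let $\alpha=8\theta+8(\log|\mathcal N|+y')/m$ and $E_{u',b}=\{h_b+u'^Tz>t\}$. For fixed $u'$ these sets are nested. If any have $Q$-mass above $\alpha$, their intersection is measurable and has mass at least $\alpha$. Apply (6) to this intersection and take a union bound over $\mathcal N$. With probability at least $1-e^{-y'}$,
$$N(E_{u',b})\le m\alpha/2\ \Longrightarrow\ Q(E_{u',b})\le\alpha\qquad\text{for all }u'\in\mathcal N,\ b\in\mathbb R.\tag{10}$$

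Now take a consistent $g$. Write $ku=a+r$, where $a\in\mathbb Z^d$ is obtained by rounding toward zero, so that $\|r\|_1\le q$. Draw independent vectors $Y_1,\dots,Y_q$, each equal to $\operatorname{sign}(r_j)\mathbf e_j$ with probability $|r_j|/q$ and to zero otherwise. Then $U=(a+\sum_lY_l)/k$ lies in $\mathcal N$ and has mean $u$.

Let $B_U=\{x:|(U-u)^Tz(x)|>t\}$. By Hoeffding's inequality and (7), every $x$ lies in $B_U$ with probability at most $2e^{-k^2t^2/(2q)}\le\theta$. Averaging over $U$, some $u'\in\mathcal N$ has
$$N(B_{u'})/m+Q(B_{u'})\le4\theta.$$
By consistency, every sample in $E_{u',b}$ lies in $B_{u'}$. Hence $N(E_{u',b})\le4\theta m\le m\alpha/2$, and (10) gives $Q(E_{u',b})\le\alpha$. Since $\{g>2t\}\subseteq E_{u',b}\cup B_{u'}$, this proves (9).

**Choice of parameters.** Set
$$(p,\kappa)=\begin{cases}(d/m,\ d),&d\le m,\\ (1,\ m/\log(ed/m)),&d>m,\end{cases}\qquad \tau=\sqrt{\frac{\log(e/p)}\kappa}.$$
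If $d>m$ and $\tau>1$, then $\Lambda=1$ and the lemma is trivial. Otherwise $p\tau=\Lambda$. The definitions also give $\kappa\le d$ and $\kappa\log(ed/\kappa)\le2pm$. Write $t=\lambda\tau$.

If $\lambda\ge1$, take $\theta=p/\lambda^2$ and $k=\lceil k_0\rceil$, where $k_0=8\kappa\lambda^{-3/2}$. Since $1+2\log\lambda\le4\sqrt\lambda$,
$$kt^2\ge8\sqrt\lambda\log(e/p)\ge2\log(e/\theta),$$
so (7) holds. By (8),
$$\log|\mathcal N|\le2k_0\log(e+ed/k_0)+2\log(e+ed)\lesssim pm\,\lambda^{-3/2}\log(e\lambda)+\log(ed).$$

If $\lambda<1$ and $d\le m$, take $\theta=p$ and $k=\lceil2d/\lambda\rceil$. Then $k^2t^2\ge4d\log(e/p)$, so (7) holds, and (8) gives $\log|\mathcal N|\lesssim pm\log(e/\lambda)$. If $\lambda<1$ and $d>m$, we simply use $Q(g>2t)\le1=p$.

In every case we obtain
$$Q(g>2t)\lesssim p\,f(t/\tau)+\frac{\log(ed)+y'}m,\qquad f(\lambda)=\begin{cases}\log(e/\lambda),&\lambda<1,\\ \lambda^{-3/2}\log(e\lambda),&\lambda\ge1.\end{cases}\tag{11}$$
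The function $f$ is decreasing and integrable on $(0,\infty)$.

**Summation.** Apply (11) with $t=2^{-j-1}$ and $y'=y+j+1$ for each $j\ge0$. The total failure probability is at most $e^{-m}+e^{-y}\le2e^{-y}$. Otherwise, every consistent $g$ satisfies
$$Q(\min\{2,g_+\})\le\sum_{j\ge0}2^{-j}Q(g>2^{-j})\lesssim p\int_0^\infty f(t/\tau)\,dt+\frac{\log(ed)+y}m\lesssim\Lambda+\frac{\log(ed)+y}m.$$
Finally, $\log(ed)/m\le2\Lambda$. For $d\le m$, this follows from $\log(ed)\le2\sqrt d$. For $d>m$, it follows from $\log(ed)/m=\Lambda^2+(\log m)/m$ and $m^{-1/2}\le\Lambda\le1$. ∎

## B. Proof of Lemma 4

We hide penalties by matching moments of the sampling probabilities, an idea from support size estimation (Wu and Yang, 2019). We then apply Assouad's method of testing many independent bits.

**Parameters.** Let $G_0$ be the least power of two that is at least $H^2$. For a power of two $k$, set $G=\min\{k,G_0\}$ and $K=2+\log_2G$. Choose the largest such $k$ with $2kK\le\min\{d,m\}$; the value $k=1$ qualifies. Doubling $k$ raises $K$ by at most one, so
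$$kK\ge\min\{d,m\}/6,\qquad K\lesssim\log(2\min\{d,H\}).\tag{12}$$
Since $H\ge2$, we have $K\le3+2\log_2H\le5H/2$ and $\gamma^H\ge1/4$. Thus $\gamma^K\ge1/32$. Put
$$\ell=\lceil6mK^2/k\rceil,\qquad\eta=\frac{\psi}{3\sqrt{kK}}.$$
Then $2K\le\ell\le7mK^2/k$.

**The MDPs.** There are $k$ cycles, divided into $J=k/G$ groups of size $G$. Each cycle has positions $0,\dots,\ell-1$. The action *stay* is a self-loop paying 0. The action *move* leads from position $j$ to $j-1$ modulo $\ell$, and pays $\eta$ if $j=0$ and 0 otherwise. The moves from positions $0,\dots,K-1$ form the cycle's *gate*. The distribution $\rho$ is uniform over all cycles and all positions $j\ge K$.

Each cycle has a phase $\theta$ and is of one of two types.

- An *open* cycle has $\theta\in\{\frac12,\frac32,\dots,K-\frac12\}$ and the rewards above.
- A *closed* cycle has $\theta\in\{0,\dots,K-1\}$, and the reward for moving from position $\theta$ is changed to $-\eta$.

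All cycles in a group have the same type. Substitution in the Bellman equation shows that the optimal values on open and closed cycles are, respectively,
$$V_{\rm o}(j)=\frac{\eta\gamma^j}{1-\gamma^\ell},\qquad V_\theta(j)=\eta\gamma^j\,\mathbf 1\{j<\theta\}.$$
On an open cycle it is optimal to move forever. On a closed cycle it is optimal to stay at every position in the support of $\rho$.

**Features.** A function on $k$ points is a combination of the $k$ Walsh functions, which take values $\pm1$ and include the constant. The squared coefficients sum to the mean square of the function. Let $o(i)$ indicate that cycle $i$ is open, and let $V_{\min}=V_{\rm o}(\ell-1)\le\eta H$. Then
$$V^*(i,j)=\sum_{\theta=1}^{K-1}\mathbf 1\{\theta_i=\theta\}V_\theta(j)+o(i)\,(V_{\rm o}(j)-V_{\min})+o(i)\,V_{\min}.$$

For the first term, use products of Walsh functions of $i$ with $V_\theta/\eta$. The indicators have disjoint supports, so the squares of the $k(K-1)$ coefficients sum to at most $\eta^2$. Their $L_1$ norm is therefore at most $\eta\sqrt{kK}$.

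For the second term, use products of Walsh functions with $(V_{\rm o}-V_{\min})/\eta\in[0,1]$. This takes $k$ features and norm at most $\eta\sqrt k$.

For the third term, use the Walsh functions of the $J$ groups. The constant one is the bias, and the others need norm at most $\sqrt{J-1}\,\eta H$. This is at most $\eta\sqrt k$, because either $J=1$ or $J\le k/H^2$.

In total there are at most $2kK\le d$ features, which we pad with zeros. They are bounded by 1 and do not depend on the phases. They represent $V^*$ exactly with norm at most $3\eta\sqrt{kK}=\psi$.

**Sampling distribution.** Give mass $2/(Ck\ell)$ to every stay and to every move outside a gate. In a cycle with phase $\theta$, give the gate move at position $j$ mass
$$\frac1{3n}\sin^2\frac{\pi(j-\theta)}K.$$
Each gate has total mass $K/(6n)$, whatever its phase. The mass assigned so far is at most $4/C+1/(12C)\le1$. Place the remainder on one fixed stay pair.

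We have $\rho\le2/(k\ell)$ pointwise, and moving preserves the uniform measure on a cycle. Hence $\nu^*\le2/(k\ell)$ at every pair, and $\nu^*$ vanishes on closed gates. Each move in an open gate has $\mu$-mass at least
$$\frac{\sin^2(\pi/2K)}{3n}\ge\frac1{3nK^2}\ge\frac2{Ck\ell}.$$
Thus $\nu^*\le C\mu$. Penalized moves have mass zero, so the observed reward is the same function of the sampled pair in every instance.

**Indistinguishability.** Choose the group types by independent fair coins. Given the types, choose the phases independently and uniformly. Fix one group and condition on all phases outside it.

First reveal the samples, except that a sample in one of this group's gates is identified only by its cycle. The law of this record does not depend on the group's phases. If a gate received $N$ samples, their positions equal $j_1,\dots,j_N$ with conditional probability
$$\mathbb E_\theta\prod_{l=1}^N\frac2K\sin^2\frac{\pi(j_l-\theta)}K,$$
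independently across gates. The product is a linear combination of the functions $e^{2\pi\mathrm ir\theta/K}$ with integers $|r|\le N$. If $N<K$, every term with $r\ne0$ averages to zero over both the integer and the half-integer phases. The conditional laws for the two types are then identical.

The total variation distance between the data under the two types is therefore at most the probability that some gate in the group receives at least $K$ samples. This is at most
$$G\binom nK\left(\frac K{6n}\right)^K\le G(e/6)^K\le G2^{-K}=\frac14.$$
Every test of a group's type thus errs with probability at least $3/8$.

**The error.** The $\rho$-average of $V^*$ within a closed group is 0. Within an open group it is
$$\frac{\eta H\gamma^K(1-\gamma^{\ell-K})}{(\ell-K)(1-\gamma^\ell)}\ge\frac{\eta H\gamma^K}{2\ell}=:B,$$
where we used $\ell-K\ge\ell/2$. Declare a group open if the corresponding average of $\hat V$ is at least $B/2$. Each wrong declaration contributes at least $B/(2J)$ to the error.

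The expected fraction of wrong declarations is at least $3/8$. That fraction is therefore at least $1/8$ with probability at least $2/7$. Hence on some instance, with probability at least $2/7$, the error is at least
$$\frac B{16}\gtrsim\frac{\psi H\sqrt{kK}}{mK^3}.$$
The lemma follows from (12). ∎

## C. Proof of Lemma 5

We use the second moment method for sparse detection (see Ingster and Suslina, 2003).

**The MDPs.** States are pairs $(\zeta,i)$ with $\zeta\in\{\pm1\}^{kM}$ and layer $i\in\{0,1\}$. The features are $\phi_j(\zeta,i)=i\zeta_j$. The action *stay* is a self-loop, and *move* changes the layer while preserving $\zeta$. The distribution $\rho$ is uniform on layer 0. Put $t=\alpha/\sqrt{2k}$ and $\eta=\gamma t$.

In the *null* problem, moving pays $\eta$ and staying pays 0, so $V^*=\eta H$. Its sampling distribution $\mu_0$ gives mass $1/C$ to the moves from each layer and mass $1-2/C$ to the stays in layer 0, with $\zeta$ uniform in each case. The optimal policy always moves, so $\nu^*\le C\mu_0$.

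Divide the coordinates into $k$ blocks of size $M$. There is one *alternative* for each set $S$ containing exactly one coordinate from every block. Define
$$f_S(\zeta)=\frac\alpha k\sum_{j\in S}\zeta_j,\qquad V_S(\zeta,i)=i\,f_S(\zeta).$$
Staying at $s$ pays $(1-\gamma)V_S(s)$, and moving from $s$ to $s'$ pays $\min\{\eta,V_S(s)-\gamma V_S(s')\}$. The Bellman equation shows that $V^*=V_S$ and that staying is optimal. This proves the first claim.

Obtain $\mu_S$ from $\mu_0$ by conditioning $\zeta$ on $f_S\ge t$ for moves from layer 1, and on $f_S\le-t$ for moves from layer 0. Each kind of move keeps total mass $1/C$. The stays are unchanged and have mass $1-2/C\ge1/C$, so $\nu^*\le C\mu_S$. Every sampled move pays $\eta$ and every sampled stay pays 0, as in the null problem. Only the locations of the samples carry information.

**Indistinguishability.** The variable $X=\sum_{j\in S}\zeta_j$ has $\mathbb EX^2=k$ and $\mathbb EX^4\le3k^2$. The Paley–Zygmund inequality and symmetry give
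$$p:=\Pr[f_S\ge t]=\tfrac12\Pr[X^2\ge k/2]\ge\tfrac1{24}.$$
Thus $Z_S=p^{-1}\mathbf 1\{f_S\ge t\}$ has mean 1 and variance at most 23.

The function $Z_S$ is symmetric in the coordinates of $S$. Its Fourier coefficient on a subset of $S$ of size $r$ is therefore a number $a_r$ that depends on neither the subset nor $S$. With $I=|S\cap S'|$,
$$\mathbb E[Z_SZ_{S'}]-1=\sum_{r\ge1}\binom Ir a_r^2\le\frac Ik\sum_{r\ge1}\binom kr a_r^2\le\frac{23I}k.$$
The same holds for the events $f_S\le-t$. Hence
$$\int\frac{d\mu_S}{d\mu_0}\,\frac{d\mu_{S'}}{d\mu_0}\,d\mu_0\le1+\frac{46I}{Ck}.$$

For independent uniform $S$ and $S'$, the overlap $I$ is binomial with parameters $k$ and $1/M$. The chi-squared divergence of the mixture $\mathbb E_S\,\mu_S^{\otimes n}$ from $\mu_0^{\otimes n}$ consequently satisfies
$$1+\chi^2\le\mathbb E\,e^{46mI/k}\le\left(1+\frac{e^{46m/k}}M\right)^k\le e^{1/2}.$$
The total variation distance is at most $\sqrt{\chi^2}/2\le1/2$. Every test therefore errs with probability at least $1/4$ on the null problem or on some alternative.

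**The error.** We have $\rho(V^*)=\eta H$ in the null problem and $\rho(V^*)=0$ in every alternative. Consider the test that compares $\rho(\hat V)$ with $\eta H/2$. Whenever it errs,
$$\|V^*-\hat V\|_{1,\rho}\ge\frac{\eta H}2=\frac{\gamma\alpha H}{\sqrt{8k}}.$$
This proves the second claim. ∎
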